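# On the uniform asymptotic normality of nonparametric estimators for the finite time survival probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel estimator of Zhang, Yang and Yang for the finite time survival probability with zero initial surplus in the classical risk model. For every nondegenerate claim size distribution, every symmetric probability kernel with finite variance and every bandwidth tending to zero, the estimator centred at its mean satisfies a functional central limit theorem on bounded time intervals. It does so on the whole time axis if and only if either the safety loading is negative, or the loading is positive and the claims have finite variance. For regular claim densities we find the exact bandwidth condition for centring at the true curve. Under positive loading and a finite third moment we also obtain for such densities a Berry–Esseen bound that is uniform over long horizons. Finally, we consider a reflected kernel estimator with sufficiently small, possibly zero, bandwidth. It is asymptotically normal uniformly over all initial surpluses and all horizons if and only if the loading is positive and the claim variance is finite.

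**Keywords:** Finite time survival probability, Kernel, Functional central limit theorem, Berry–Esseen bound, Stop-loss distance, Confidence band.

## 1 Introduction

A survival probability estimated from claim data is usually read at many horizons and capital levels, so its error should be controlled at all of them together. In this paper we determine when a Gaussian approximation of this kind is valid.

The surplus in the classical risk model is

$$U_t=u+ct-S_t,\qquad S_t=\sum_{j=1}^{N_t}X_j .$$

Here $u\ge0$, $c>0$, and $N$ is a Poisson process with intensity $\lambda>0$. The claims are independent of $N$ and are i.i.d. copies of $X$. Their distribution $F$ is concentrated on $(0,\infty)$ and is not a point mass. Put $\mu=\mathbb EX\le\infty$ and $\rho=\lambda\mu/c$, so that positive loading means $\rho<1$. With $\tau=\inf\{t>0:U_t<0\}$, the finite time survival probability is

$$\varphi(u,t)=\mathbb P(\tau>t\mid U_0=u).$$

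We observe a sample $X_1,\dots,X_n$ from the unknown $F$. The intensity is known, except in Corollary 2(2).

Nonparametric estimation of ruin probabilities goes back to Frees (1986) and Hipp (1989). Pitts (1994) and Politis (2003) treat the infinite time probability as a function of $u$ by the functional delta method. For finite horizons, Loisel et al. (2008, 2009) prove asymptotic normality of the empirical plug-in estimator, first for $u=0$ and then for $u\ge0$, and identify its influence function. Qin and Pitts (2012) prove consistency and asymptotic normality for $u=0$ by a functional approach based on Seal's formula. Zhang (2017) constructs an estimator by a double Fourier transform.

Our starting point is Zhang, Yang and Yang (2016). Their Theorem 1 gives asymptotic normality of a kernel estimator, centred at its mean, for $u=0$ and one fixed $t$. It requires a smooth density with integrable characteristic function $\phi_f$, which rules out exponential and Pareto claims. It also requires that the bandwidth satisfy $nh\to\infty$, and that $\int|\omega|^j|\phi_f|^4d\omega<\infty$ and $nh^j\to0$ for some $j\in\{2,3,4\}$.

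We remove these conditions and give a necessary and sufficient condition for convergence uniformly in $t\in(0,\infty)$ (Theorem 1). Under further assumptions we bound the error of the normal approximation uniformly over long horizons (Theorem 2). For a reflected estimator we then give a necessary and sufficient condition for convergence uniformly in $(u,t)\in[0,\infty)^2$ (Theorem 3). Asymptotic normality of the unsmoothed estimator at finite horizons is due to the authors cited above. To our knowledge, the two characterizations and the uniform error bound are new even without smoothing.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 The estimators

Write $\varphi(t)=\varphi(0,t)$ and $Y_t=ct-S_t$. Seal's formula (Seal (1978)) can be written as

$$\varphi(t)=\mathbb E\Big(1-\frac{S_t}{ct}\Big)^+,\qquad t>0. \tag{2.1}$$

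Let $\varepsilon,\varepsilon_0,\varepsilon_1,\dots$ be i.i.d. with density $K$, independent of everything else, and let $h\ge0$ be a bandwidth. For a distribution $G$ on $[0,\infty)$, let $S^G$ be the aggregate claim process with claim distribution $G$. Put

$$S_t^{G,h}=S_t^G+h\sum_{j=1}^{N_t}\varepsilon_j,\qquad T_t(G)=\mathbb E\Big[1-\frac{S_t^{G,h}}{ct};\ 0\le S_t^{G,h}\le ct\Big].$$

With $F_n$ the empirical distribution function, define

$$\hat\varphi_n(t)=T_t(F_n),\qquad m_h(t)=T_t(F). \tag{2.2}$$

If $h>0$ and $\hat f_n$ is the kernel density estimator, then

$$\hat\varphi_n(t)=e^{-\lambda t}+\frac{e^{-\lambda t}}{ct}\int_0^{ct}\!\!\int_0^x\sum_{j\ge1}\frac{(\lambda t)^j}{j!}\hat f_n^{*j}(y)\,dy\,dx,$$

which is the estimator (2.4) of Zhang, Yang and Yang (2016). If $h=0$, then $\hat\varphi_n$ is the empirical plug-in estimator and $m_0=\varphi$.

For general initial surplus, put

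$$M_t^G=\sup_{0\le r\le t}(S_r^G-cr),\qquad \varphi_G(u,t)=\mathbb P(M^G_t\le u).$$

Thus $\varphi=\varphi_F$, and $\varphi_G(u,t)=0$ for $u<0$. We keep the smoothed claims nonnegative by the usual reflection at the origin:

$$\tilde F_n(x)=\frac1n\sum_{j=1}^n\mathbb P(|X_j+h\varepsilon|\le x\mid X_j),\qquad \tilde\varphi_n(u,t)=\varphi_{\tilde F_n}(u,t). \tag{2.3}$$

## 3 Assumptions and asymptotic properties

We write $\|\cdot\|$ for the supremum norm. Weak convergence in the space $\ell^\infty$ of bounded functions is as in van der Vaart and Wellner (1996) and is denoted by $\Rightarrow$. Assumptions K and H are in force throughout. Assumption F and Condition U are used only where stated.

**Assumption K** $K$ is a symmetric probability density with $\mu_2(K)=\int x^2K(x)dx<\infty$.

**Assumption H** $h=h_n\in[0,1]$ is nonrandom and $h\to0$.

**Assumption F** $F$ has a density $f$ that is bounded and continuous on $[0,\infty)$ and has a finite right derivative $f'(0)$. We put $\gamma=1$ if $f(0)>0$, and $\gamma=2$ if $f(0)=0$.

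**Condition U** Either $1<\rho\le\infty$, or $\rho<1$ and $\mathbb EX^2<\infty$.

Call an interval $J$ *admissible* if $J=(0,t^*]$ with $t^*<\infty$, or if $J=(0,\infty)$ and Condition U holds. Define

$$\ell_t(x)=-\frac\lambda c\,\mathbb E(x\wedge Y_t^+),\qquad \sigma^2(t)=\operatorname{Var}\ell_t(X).$$

The function $\ell_t$ is strictly decreasing on $[0,ct]$ and constant afterwards. Hence $\sigma(t)>0$ exactly when $\mathbb P(X<ct)>0$.

**Proposition 1** *If $J$ is admissible, then $\sup_{t\in J}|\mathbb E\hat\varphi_n(t)-m_h(t)|=o(n^{-1/2})$. Under Assumption F there are constants $C_1,C_2>0$ such that, for all small $h$,*

$$C_1h^\gamma\le\sup_{t>0}|m_h(t)-\varphi(t)|\le C_2h^\gamma .$$

*The lower bound holds at some fixed $t$.*

**Proposition 2** *If $J$ is admissible, then $\sup_{t\in J}|n\operatorname{Var}\hat\varphi_n(t)-\sigma^2(t)|\to0$.*

Let $Z$ be a centred Gaussian process with covariance $\operatorname{Cov}(\ell_s(X),\ell_t(X))$.

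**Theorem 1**

(1) *For every $t^*<\infty$, $\sqrt n(\hat\varphi_n-\mathbb E\hat\varphi_n)$ converges weakly in $\ell^\infty(0,t^*]$ to a tight version of $Z$. Moreover, whenever $\mathbb P(X<ct)>0$,*

$$\frac{\hat\varphi_n(t)-\mathbb E\hat\varphi_n(t)}{\sqrt{\operatorname{Var}\hat\varphi_n(t)}}\Rightarrow N(0,1).$$

(2) *The process $\sqrt n(\hat\varphi_n-\mathbb E\hat\varphi_n)$ converges weakly in $\ell^\infty(0,\infty)$ to a tight Gaussian process if and only if Condition U holds. The limit is then $Z$.*

**Corollary 1** *Suppose that Condition U holds. If $h=0$, then $\sqrt n(\hat\varphi_n-\varphi)\Rightarrow Z$ in $\ell^\infty(0,\infty)$. Under Assumption F, this convergence holds if and only if $nh^{2\gamma}\to0$.*

**Remark 1** Theorem 1(1) needs no density, no moment of $X$ and no rate for $h$. The condition $\mathbb P(X<ct)>0$ only says that the limiting variance is positive, which the proof in Zhang, Yang and Yang (2016) also uses. Their Corollary 1 assumes, among other things, $f(0)=0$, $nh^4\to0$ and $nh^2\to\infty$. By our Corollary 1 the last condition is superfluous, while $nh^4\to0$ is necessary for the whole curve.

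The next theorem gives a rate. Let $\Phi$ be the standard normal distribution function.

**Theorem 2** *Suppose that $\rho<1$, $\mathbb EX^3<\infty$ and $\mathbb P(X<ct_0)>0$. Under Assumption F there is a constant $C$, independent of $n$ and $h$, such that*

$$\sup_{t\ge t_0}\sup_{z}\Big|\mathbb P\Big(\frac{\sqrt n(\hat\varphi_n(t)-\varphi(t))}{\sigma(t)}\le z\Big)-\Phi(z)\Big|\le C\big(n^{-1/2}+\sqrt n\,h^\gamma\big).$$

*If $h=0$, the bound $Cn^{-1/2}$ holds without Assumption F.*

**Remark 2** The order $n^{-1/2}$ cannot be improved. As $t\to\infty$, the estimator tends to $(1-\lambda\bar X_n/c)^+$, where $\bar X_n$ is the sample mean. For exponential claims, the error of the normal approximation to this variable has exact order $n^{-1/2}$.

For general $u$, Seal's formula is replaced by a stability inequality. For integrable $q$ put $\|q\|_*=\sup_{x<y}|\int_x^yq|$. Then $\|G-F\|_*$ is within a factor 2 of the stop-loss distance $\sup_x|\int_x^\infty(G-F)|$. Write $\rho_G=(\lambda/c)\int x\,dG(x)$.

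**Proposition 3** *For any distributions $F,G$ on $[0,\infty)$ with $\rho_F,\rho_G<1$,*

$$\sup_{u,t\ge0}|\varphi_G(u,t)-\varphi_F(u,t)|\le\frac{\lambda\,\|G-F\|_*}{c(1-\rho_F)(1-\rho_G)}.$$

**Remark 3** For the infinite horizon, bounds of this type follow from the Pollaczek–Khinchine formula; see Peralta et al. (2018). Bounds in terms of $\int|G-F|$ are given by Gordienko and Vázquez-Ortega (2016) and Kanellopoulos (2025). That larger distance would not suffice for the next theorem. Indeed, $\sqrt n\int|F_n-F|$ is bounded in probability only if $\int\sqrt{F(1-F)}<\infty$ (del Barrio et al. (1999)), which is stronger than finite variance.

Let $\mathbb E_u$ denote expectation given $U_0=u$, and put

$$\ell_{u,t}(x)=\lambda\,\mathbb E_u\int_0^{t\wedge\tau}\big[\varphi(U_r-x,t-r)-\varphi(U_r,t-r)\big]dr .$$

This is the effect of inserting one extra claim, in the spirit of the partly shifted processes of Loisel et al. (2009).

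**Theorem 3** *Suppose that $nh^2\to0$, or that $F$ has a bounded density and $nh^4\to0$. Then $\sqrt n(\tilde\varphi_n-\varphi)$ converges weakly in $\ell^\infty([0,\infty)^2)$ to a tight Gaussian process if and only if*

$$\rho<1\quad\text{and}\quad\mathbb EX^2<\infty. \tag{3.1}$$

*The limit is then centred, with covariance $\operatorname{Cov}(\ell_{u,t}(X),\ell_{u',t'}(X))$.*

**Corollary 2** *Suppose that (3.1) and the bandwidth condition of Theorem 3 hold.*

(1) *Let $F_n^*$ be the empirical distribution of a bootstrap resample of size $n$. For $0<p<1$, let $z_n$ be the conditional $(1-p)$-quantile of $\|\varphi_{F_n^*}-\varphi_{F_n}\|$. Then*

$$\mathbb P\big(|\tilde\varphi_n(u,t)-\varphi(u,t)|\le z_n\text{ for all }u,t\ge0\big)\to1-p .$$

(2) *Let $\hat\lambda_n\ge0$ be independent of the sample, with $\sqrt n(\hat\lambda_n-\lambda)\Rightarrow N(0,v)$. If $\hat\lambda_n$ replaces $\lambda$ in (2.3), the convergence in Theorem 3 remains valid, with $v\lambda^{-2}\,\mathbb E\ell_{u,t}(X)\,\mathbb E\ell_{u',t'}(X)$ added to the covariance.*

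## 4 Examples

We illustrate the conditions analytically for three claim distributions.

**Example 1.** For exponential claims with $\rho<1$ we have $\gamma=1$. So $\hat\varphi_n$ can be centred at $\varphi$ exactly when $nh^2\to0$. The bandwidth $n^{-1/2}$, used for this case by Zhang, Yang and Yang (2016), leaves a bias of the same order as the standard deviation. For the reflected estimator, $nh^4\to0$ suffices.

**Example 2.** For Gamma(6,1) claims with $\rho<1$ we have $\gamma=2$, and the exact condition is $nh^4\to0$. Theorem 2 gives the rate $n^{-1/2}$ whenever $h=O(n^{-1/2})$.

**Example 3.** Let $1-F(x)=(1+x)^{-\beta}$. Theorem 1(1) holds for all $\beta>0$. The convergence in Theorem 1(2) holds

- for every $c$, if $\beta\le1$;
- exactly for $c<\lambda/(\beta-1)$, if $1<\beta\le2$;
- exactly for $c\ne\lambda/(\beta-1)$, if $\beta>2$.

## 5 Concluding remarks

We have characterized uniform asymptotic normality at rate $\sqrt n$, both for the survival curve with zero initial surplus and for the whole survival surface. Corollary 2(2) also gives the limit law of the reflected estimator when the intensity is unknown. In that setting Zhang, Yang and Yang (2016) noted only consistency of their estimator.

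The results concern absolute errors. They do not describe the relative error when the ruin or survival probability is very small. The Berry–Esseen bound is proved only for $u=0$.

## References

[1] Chen, L.H.Y., Shao, Q.-M., 2007. Normal approximation for nonlinear statistics using a concentration inequality approach. Bernoulli 13, 581-599.

[2] del Barrio, E., Giné, E., Matrán, C., 1999. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. Annals of Probability 27, 1009-1071.

[3] Feige, U., 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM Journal on Computing 35, 964-984.

[4] Frees, E.W., 1986. Nonparametric estimation of the probability of ruin. ASTIN Bulletin 16, S81-S90.

[5] Gordienko, E., Vázquez-Ortega, P., 2016. Simple continuity inequalities for ruin probability in the classical risk model. ASTIN Bulletin 46, 801-814.

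[6] Hipp, C., 1989. Estimators and bootstrap confidence intervals for ruin probabilities. ASTIN Bulletin 19, 57-70.

[7] Kanellopoulos, L., 2025. Some continuity estimates for ruin probability and other ruin-related quantities. arXiv:2511.12218.

[8] Kyprianou, A.E., 2014. Fluctuations of Lévy Processes with Applications, 2nd ed. Springer.

[9] Loisel, S., Mazza, C., Rullière, D., 2008. Robustness analysis and convergence of empirical finite-time ruin probabilities and estimation risk solvency margin. Insurance: Mathematics and Economics 42, 746-762.

[10] Loisel, S., Mazza, C., Rullière, D., 2009. Convergence and asymptotic variance of bootstrapped finite-time ruin probabilities with partly shifted risk processes. Insurance: Mathematics and Economics 45, 374-381.

[11] Peralta, O., Rojas-Nandayapa, L., Xie, W., Yao, H., 2018. Approximation of ruin probabilities via Erlangized scale mixtures. Insurance: Mathematics and Economics 78, 136-156.

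[12] Petrov, V.V., 1995. Limit Theorems of Probability Theory. Oxford University Press.

[13] Pitts, S.M., 1994. Nonparametric estimation of compound distributions with applications in insurance. Annals of the Institute of Statistical Mathematics 46, 537-555.

[14] Politis, K., 2003. Semiparametric estimation for non-ruin probabilities. Scandinavian Actuarial Journal, 75-96.

[15] Qin, L., Pitts, S.M., 2012. Nonparametric estimation of the finite-time survival probability with zero initial capital in the classical risk model. Methodology and Computing in Applied Probability 14, 919-936.

[16] Seal, H., 1978. Survival Probabilities: The Goal of Risk Theory. Wiley.

[17] Tsirelson, B.S., 1975. The density of the distribution of the maximum of a Gaussian process. Theory of Probability and its Applications 20, 847-856.

[18] van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

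[19] Zhang, Z., 2017. Nonparametric estimation of the finite time ruin probability in the classical risk model. Scandinavian Actuarial Journal, 452-469.

[20] Zhang, Z., Yang, H., Yang, H., 2016. On a nonparametric estimator for the finite time survival probability with zero initial surplus. Acta Mathematicae Applicatae Sinica, English Series 32, 739-754.

## Appendix

### A Proofs of the results in Section 3

The letter $C$ denotes constants that do not depend on $n$, $h$ or $t$. The symbols $\mathbb E_*$ and $\mathbb P_*$ refer to auxiliary randomness with the sample held fixed. Put

$$\alpha_n=\sqrt n(F_n-F),\qquad D_n(y)=\int_{-\infty}^y\alpha_n=\int(y-x)^+d\alpha_n(x)=-\int(x\wedge y^+)\,d\alpha_n(x),$$

and $r_n(y_0)=\sup_{y\ge y_0}|D_n(y)-D_n(y_0)|$. Let $\mathcal C$ be the Banach space of continuous functions that vanish on $(-\infty,0]$ and have a finite limit at $\infty$.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\mathbb P(\|\alpha_n\|>x)\le2e^{-2x^2}$. We also use the following fact (van der Vaart and Wellner (1996), Theorems 2.5.2, 2.6.7 and 2.14.1). A pointwise measurable VC class with envelope $e\in L^2(F)$ is Donsker, and the supremum of its empirical process has second moment at most $C\,\mathbb Ee(X)^2$, where $C$ depends only on the VC index. A linearly ordered class of functions is VC, so

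$$\mathbb E\sup_{x\le\eta}\alpha_n(x)^2\le CF(\eta),\qquad \mathbb E\,r_n(y_0)^2\le C\,\mathbb E[X^2;X>y_0]. \tag{A.1}$$

For the same reason, if $\mathbb EX^2<\infty$, then $D_n$ converges weakly in $\mathcal C$ to a centred Gaussian element.

**Lemma 1** *Let $H_0,H_1$ be distributions on $\mathbb R$ with integrable negative parts. Let $\Sigma_\theta$ be the sum of $N_t$ independent variables with distribution $H_\theta=(1-\theta)H_0+\theta H_1$. If $w$ is Borel and $w(z)/(1+z^-)$ is bounded, then for $j\ge1$ and $0\le\theta\le1$,*

$$\frac{d^j}{d\theta^j}\mathbb Ew(\Sigma_\theta)=(\lambda t)^j\int\mathbb Ew(\Sigma_\theta+x)\,(H_1-H_0)^{*j}(dx).$$

**Proof.** We have $\mathbb Ew(\Sigma_\theta)=e^{-\lambda t}\sum_m\frac{(\lambda t)^m}{m!}\int w\,dH_\theta^{*m}$. The $j$th derivative of the $m$th integral is zero for $m<j$. Otherwise it equals

$$\frac{m!}{(m-j)!}\int w\,d\big(H_\theta^{*(m-j)}*(H_1-H_0)^{*j}\big),$$

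which is $O(m^{j+1})$ uniformly in $\theta$. So we may differentiate term by term. ■

Write $T_t=A_t-B_t$, where

$$A_t(G)=\mathbb E\Big(1-\frac{S^{G,h}_t}{ct}\Big)^+,\quad B_t(G)=\mathbb E\,b_t(S_t^{G,h}),\quad b_t(z)=\Big(1-\frac z{ct}\Big)\mathbf 1_{(z<0)} .$$

Let $V_t=\varepsilon_0+\dots+\varepsilon_{N_t}$, so that $\mathbb EV_t^2=\mu_2(K)(1+\lambda t)$. Put

$$F_\theta=F+\theta(F_n-F),\quad Y_t^\theta=ct-S_t^{F_\theta}-hV_t,\quad g_t^G(x)=\lambda t\,\mathbb E\,b_t(S_t^G+x+hV_t).$$

Lemma 1 with $j=1$ gives

$$\sqrt n(\hat\varphi_n(t)-m_h(t))=\frac\lambda c\int_0^1\mathbb E_*D_n(Y_t^\theta)\,d\theta-\int_0^1\!\!\int g_t^{F_\theta}\,d\alpha_n\,d\theta=:\mathrm I-\mathrm{II}. \tag{A.2}$$

Fix $a>0$ with $F(a)\le1/4$. Let $G_0$ put mass $1/2$ at each of $0$ and $a$, and write $g_t=g_t^{G_0}$. If $\|G-F\|\le1/4$, then $G$ is stochastically larger than $G_0$. Since $b_t$ is nonincreasing, for such $G$ we have

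$$0\le g_t^G\le g_t,\qquad 0\le B_t(G)\le\mathbb E\big[N_t\,b_t(S^{G,h}_t)\big]=\int g_t^G\,dG\le\int g_t\,dG. \tag{A.3}$$

Here we used $b_t(0)=0$. If $h=0$, all these quantities vanish on $[0,\infty)$.

**Lemma 2** *Let $0\le\beta\le2$, and let $\zeta\ge0$ satisfy $\mathbb P(\zeta<x)\le C_0x^\beta$ for all $x>0$. Then $\sup_{t>0}\mathbb Eg_t(\zeta)\le Ch^\beta$ for $0<h\le1$, where $C$ may depend on $C_0$.*

**Proof.** Write $S=S_t^{G_0}$ and $V=V_t$, and take $\zeta$ independent of them. With $\kappa=\lambda(1-e^{-a})/4$ we have $\mathbb P(S\le\kappa t)\le e^{\kappa t}\mathbb Ee^{-S}=e^{-\kappa t}$. Also

$$t\,b_t(S+\zeta+hV)\le(t+h|V|/c)\,\mathbf 1_{(S+\zeta<h|V|)}.$$

If $t\ge1$ and $S>\kappa t$, the right side vanishes unless $h|V|>\kappa t$. It is therefore at most $Ch^2V^2/t$, which has mean at most $Ch^2$.

On the remaining event $E_t=\{t<1\text{ or }S\le\kappa t\}$, integrating out $\zeta$ gives at most

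$$(t+h|V|/c)\min\{1,C_0(h|V|)^\beta\}\le C(1+t)h^\beta(1+V^2).$$

Given $N_t$ and $S$, the mean of $V^2$ is $\mu_2(K)(1+N_t)$. Finally, $(1+t)\mathbb E[1+N_t;E_t]$ is bounded in $t$ by the Cauchy–Schwarz inequality. ■

Define

$$Z_n(t)=\int\ell_t\,d\alpha_n=\frac\lambda c\,\mathbb E_*D_n(Y_t)=\frac\lambda c\int_0^\infty\alpha_n(y)\,\mathbb P(Y_t>y)\,dy .$$

**Lemma 3** *If $J$ is admissible, then $\sigma$ is bounded on $J$, $Z_n$ converges weakly in $\ell^\infty(J)$ to a tight version of $Z$, and*

$$\mathbb E\sup_{t\in J}\big|\sqrt n(\hat\varphi_n(t)-m_h(t))-Z_n(t)\big|^2\to0. \tag{A.4}$$

**Proof.** There are three cases: (a) $J$ is bounded; (b) $\rho>1$; (c) $\rho<1$ and $\mathbb EX^2<\infty$. Let $\Omega_n=\{\|F_n-F\|\le\eta_0\}$ for a fixed small $\eta_0\le1/4$. By DKW, $n\mathbb P(\Omega_n^c)\to0$.

In case (b), choose $c'>c$ and $s,\delta>0$ with $\lambda\mathbb E(1-e^{-sX})\ge sc'+2\delta$, and take $\eta_0\le\delta/\lambda$. We use $x^+\le e^{sx}/s$ and, for $y>0$, $(x-y)^+\le x^2/(4y)$. On $\Omega_n$ they give

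$$\mathbb E_*(Y_t^\theta)^+\le\mathbb E_*(c't-S_t^{F_\theta})^++\mathbb E\big(h|V_t|-(c'-c)t\big)^+\le\frac{e^{-\delta t}}s+Ch^2\,\frac{1+t}t. \tag{A.5}$$

Likewise $\mathbb EY_t^+\le e^{-\delta t}/s$.

Thus in cases (a) and (b), $\mathbb EY_t^+$ is bounded on $J$, and $Z_n$ is a bounded linear image of $\alpha_n$. In case (c) it is a bounded linear image of $D_n\in\mathcal C$. This proves the convergence of $Z_n$. Boundedness of $\sigma$ follows from $|\ell_t(x)|\le(\lambda/c)\min(x,\mathbb EY_t^+)$.

*The term I.* Take $y_0<\infty$ in case (c). In the other cases take $y_0=\infty$ and $r_n(\infty)=0$. Put

$$e_n=\sup_{t\in J,\ 0\le\theta\le1}\int_0^{y_0}\big|\mathbb P_*(Y_t^\theta>y)-\mathbb P(Y_t>y)\big|\,dy .$$

Then

$$\sup_J|\mathrm I-Z_n|\le(\lambda/c)\big(\|\alpha_n\|e_n+2r_n(y_0)\big).$$

On $\Omega_n$, $e_n$ is bounded by a constant. This is clear in case (c). In the other cases it follows from $(Y_t^\theta)^+\le ct+|V_t|$ and (A.5).

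We claim that $e_n\to0$ almost surely. Fix a sample sequence along which $\|F_n-F\|\to0$ and, in case (c), the first two sample moments converge to those of $F$. It suffices to show that the integral tends to zero along any subsequence with $\theta_n\in[0,1]$ and $t_n\to t\in[0,\infty]$.

If $t<\infty$, both $Y_{t_n}^{\theta_n}$ and $Y_{t_n}$ converge in law to $Y_t$, as their characteristic functions show. Their positive parts are bounded in $L^2$, so the integral tends to zero. If $t=\infty$ in case (b), apply (A.5). If $t=\infty$ in case (c), both variables tend to $+\infty$ in probability by Chebyshev's inequality, and $y_0$ is finite. This proves the claim.

By Cauchy–Schwarz, DKW and bounded convergence, it follows that $\mathbb E[\|\alpha_n\|^2e_n^2;\Omega_n]\to0$.

*The term II.* For $h>0$ the function $g_t^{F_\theta}$ is continuous and nonincreasing. Integration by parts and (A.3) give, on $\Omega_n$ and for any $\eta>0$,

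$$|\mathrm{II}|\le g_t(0)\sup_{x\le\eta}|\alpha_n(x)|+g_t(\eta)\|\alpha_n\| .$$

Lemma 2 with constant $\zeta$ gives $g_t(0)\le C$ and $g_t(\eta)\le C_\eta h^2$. By (A.1), $\limsup_n\mathbb E[\sup_J\mathrm{II}^2;\Omega_n]\le CF(\eta)$, which tends to zero with $\eta$.

On $\Omega_n^c$ we use $|\hat\varphi_n-m_h|\le1$ and $\sup_J|Z_n|\le C_{y_0}\sqrt n+(\lambda/c)r_n(y_0)$. Altogether, the upper limit of the left side of (A.4) is at most $C\sup_n\mathbb Er_n(y_0)^2$, with $C$ independent of $y_0$. This is zero in cases (a) and (b). In case (c), let $y_0\to\infty$ and use (A.1). ■

**Proof of Proposition 1.** The first assertion follows from (A.4), since $\mathbb EZ_n(t)=0$.

Let $k(z)=\mathbb E(\varepsilon-|z|)^+$, so that $\int k=\mu_2(K)/2$. Put $k_h(y)=\mathbb E(y-X-h\varepsilon)^+-\mathbb E(y-X)^+$. For $h>0$, symmetry of $K$ gives

$$k_h(y)=h\,\mathbb E\,k\Big(\frac{y-X}h\Big)\ge0 .$$

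Hence $\|k_h\|\le Ch$ for every $F$. If $F$ has a bounded density, then $k_h(y)=h^2\int k(z)f(y-hz)dz\le Ch^2$.

Apply Lemma 1 to the distributions of $X$ and $X+h\varepsilon$. By (2.1) it gives $A_t(F)-\varphi(t)=(\lambda/c)\int_0^1\mathbb Ek_h(ct-\Sigma_\theta)d\theta$. Since $\mathbb P(\Sigma_\theta=0)\ge e^{-\lambda t}$,

$$(\lambda/c)e^{-\lambda t}k_h(ct)\le A_t(F)-\varphi(t)\le(\lambda/c)\|k_h\|. \tag{A.6}$$

Under Assumption F we have $F(x)\le Cx^\gamma$. So $0\le B_t(F)\le Ch^\gamma$ by (A.3) and Lemma 2, and the upper bound follows.

For the lower bound fix $t$. If $f(0)>0$, then

$$B_t(F)\ge\lambda te^{-\lambda t}\,\mathbb EF(h\varepsilon^-)\sim\lambda te^{-\lambda t}f(0)\,h\,\mathbb E\varepsilon^-,$$

while $A_t(F)-\varphi(t)=O(h^2)$. This settles the case $\gamma=1$.

If $f(0)=0$, condition on $N_t=j\ge1$ and $\varepsilon_1+\dots+\varepsilon_j=v$. The conditional mean of $b_t(S_t^{F,h})$ lies between $F^{*j}(hv^-)$ and $(1+h|v|/(ct))F^{*j}(hv^-)$. After division by $h^2$, it tends to $f'(0)(v^-)^2/2$ for $j=1$ and to $0$ for $j\ge2$. It is dominated by a multiple of $v^2$ that does not depend on $j$ or $h$. Therefore $h^{-2}B_t(F)\to\lambda te^{-\lambda t}f'(0)\mu_2(K)/4$. With (A.6) we obtain

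$$\liminf_{h\downarrow0}\frac{m_h(t)-\varphi(t)}{h^2}\ge\frac{\lambda\mu_2(K)e^{-\lambda t}}{2c}\Big(f(ct)-\frac{ct}2f'(0)\Big).$$

If $f'(0)>0$, the right side is positive for small $t$. If $f'(0)=0$, it is positive whenever $f(ct)>0$. □

**Proof of Proposition 2.** We have $\operatorname{Var}Z_n(t)=\sigma^2(t)$. By (A.4) and the triangle inequality in $L^2$, $\sqrt{n\operatorname{Var}\hat\varphi_n}\to\sigma$ uniformly on $J$. Since $\sigma$ is bounded on $J$, the squares also converge uniformly. □

The necessity parts of Theorems 1 and 3 rest on the next lemma.

**Lemma 4** *Let $\rho\le1$. Suppose that, for some constants $a_n$, $\sqrt n(1-\lambda\bar X_n/c)^+-a_n$ converges in law to a possibly degenerate normal variable. Then $\rho<1$ and $\mathbb EX^2<\infty$.*

**Proof.** Suppose that $\mathbb EX^2=\infty$, and let $\phi$ be the characteristic function of $X$. For $s\ne0$, Fatou's lemma gives

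$$n\big(1-|\phi(s/\sqrt n)|^2\big)=n\,\mathbb E\big[1-\cos\big(s(X_1-X_2)/\sqrt n\big)\big]\to\infty .$$

By Esseen's concentration inequality (Petrov (1995), Chapter 1), for each $l>0$,

$$\sup_x\mathbb P(|\sqrt n\bar X_n-x|\le l)\le Cl\int_{-1/l}^{1/l}|\phi(s/\sqrt n)|^nds\to0. \tag{A.7}$$

On $\{\lambda\bar X_n<c\}$, the variable in the lemma is an affine function of $\sqrt n\bar X_n$ with slope $-\lambda/c$. So its tightness and (A.7) force $\mathbb P(\lambda\bar X_n<c)\to0$.

On the other hand, Feige (2006, Theorem 1) shows that a sum of $n$ independent nonnegative variables with mean one is less than $n+1$ with probability at least $1/13$. Thus $\mathbb P(\bar X_n<\mu+\mu/n)\ge1/13$. By (A.7), $\liminf\mathbb P(\bar X_n<\mu)\ge1/13$. Since $\lambda\mu\le c$, this is a contradiction.

Hence $\mathbb EX^2<\infty$. If $\rho=1$, then $\sqrt n(1-\lambda\bar X_n/c)^+$ converges in law to the positive part of a nondegenerate centred normal variable. No translate of that variable is normal, so $\rho<1$. ■

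**Proof of Theorem 1.** Part (1) and sufficiency in part (2) follow from Lemma 3 and Propositions 1 and 2.

For necessity, fix the sample. As $t\to\infty$, $S_t^{F_n,h}/t\to\lambda\bar X_n>0$ almost surely, so $\hat\varphi_n(t)\to(1-\lambda\bar X_n/c)^+$. The expectations converge by bounded convergence. Thus the centred process lies in the closed subspace of $\ell^\infty(0,\infty)$ of functions with a limit at infinity, and any weak limit lies there too. Taking the limit at infinity is continuous on this subspace, and an almost sure limit of normal variables is normal. Hence, if $\rho\le1$, Lemma 4 gives $\rho<1$ and $\mathbb EX^2<\infty$. □

**Proof of Corollary 1.** By Lemma 3, $\sqrt n(\hat\varphi_n-m_h)\Rightarrow Z$. So $\sqrt n\|m_h-\varphi\|\to0$ is sufficient, and $\sqrt n(m_h(t)-\varphi(t))\to0$ for each $t$ is necessary. Now use $m_0=\varphi$ and Proposition 1. □

**Proof of Theorem 2.** By dominated convergence, $\sigma$ is continuous and $\sigma^2(t)\to\lambda^2\operatorname{Var}X/c^2>0$ as $t\to\infty$. Hence $\inf_{t\ge t_0}\sigma(t)>0$. Fix $t\ge t_0$ and write

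$$W=\frac{Z_n(t)}{\sigma(t)}=\sum_{j=1}^n\xi_j,\qquad \xi_j=\frac{\ell_t(X_j)-\mathbb E\ell_t(X)}{\sigma(t)\sqrt n}.$$

Then $|\xi_j|\le C(1+X_j)/\sqrt n$. Let $\delta=(c-\lambda\mu)/4$ and

$$\Omega_n'=\Big\{\|F_n-F\|\le\tfrac14,\ \ \lambda\bar X_n\le c-3\delta,\ \ \tfrac1n\textstyle\sum_jX_j^2\le\mathbb EX^2+1\Big\}.$$

Its complement has probability at most $Cn^{-1/2}$. This follows from DKW, Chebyshev's inequality, and the von Bahr–Esseen inequality $\mathbb E|\sum\eta_j|^{3/2}\le2\sum\mathbb E|\eta_j|^{3/2}$ for the independent centred variables $\eta_j=X_j^2-\mathbb EX^2$.

*Expansion.* Since $(y-x-x')^+=\int\mathbf 1_{(x\le z)}\mathbf 1_{(x'\le y-z)}dz$, we have

$$\iint(y-x-x')^+d\alpha_n(x)\,d\alpha_n(x')=\int\alpha_n(z)\alpha_n(y-z)\,dz=:\Gamma_n(y).$$

Taylor's formula and Lemma 1 give

$$\sqrt n(A_t(F_n)-A_t(F))=Z_n(t)+\int d_t\,d\alpha_n+\frac{\lambda^2t}{c\sqrt n}\int_0^1(1-\theta)\,\mathbb E_*\Gamma_n(Y_t^\theta-h\varepsilon)\,d\theta, \tag{A.8}$$

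where $d_t(x)=(\lambda/c)\,\mathbb E[x\wedge Y_t^+-x\wedge(Y_t-hV_t)^+]$.

The variable inside this last expectation is at most $h|V_t|$ in absolute value. It vanishes if $Y_t\ge2\delta t$, $h|V_t|\le\delta t$ and $x\le\delta t$. The first two conditions fail with probability at most $C/t$, and $\mathbb EV_t^2\le Ct$. By Cauchy–Schwarz,

$$|d_t(x)|\le Ch\big(1+\sqrt t\,\mathbf 1_{(x>\delta t)}\big)\le Ch(1+\sqrt x).$$

For $i=0,1$ put $\|v\|_{(i)}^2=\int_0^\infty(1+x)^{2i}v(x)^2dx$. The function $\Gamma_n$ vanishes for $y<0$, and $1+y\le(1+z)+(1+y-z)$. Therefore

$$(1+|y|)\,|\Gamma_n(y)|\le2\|\alpha_n\|_{(1)}\|\alpha_n\|_{(0)}.$$

On $\Omega'_n$, the variable $Y=Y_t^\theta-h\varepsilon$ has conditional mean at least $3\delta t$ and conditional variance at most $Ct$. Hence

$$t\,\mathbb E_*(1+|Y|)^{-1}\le\delta^{-1}+t\,\mathbb P_*(Y<\delta t)\le C.$$

Combining these bounds with (A.3), (A.6) and (A.8), we find that on $\Omega_n'$

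$$\Big|\frac{\sqrt n(\hat\varphi_n(t)-\varphi(t))}{\sigma(t)}-W\Big|\le R:=C\big(R_1+R_2+R_3+\sqrt nh^2\big), \tag{A.9}$$

where

$$R_1=\frac{\|\alpha_n\|_{(1)}\|\alpha_n\|_{(0)}}{\sqrt n},\qquad R_2=\Big|\int d_t\,d\alpha_n\Big|,\qquad R_3=\frac1{\sqrt n}\sum_jg_t(X_j).$$

*Normal approximation.* Chen and Shao (2007, Theorem 2.1) show the following for a standardized sum $W$ of centred functions $\xi_j$ of the $X_j$. For any statistic $R$, and any statistics $R^{(j)}$ not depending on $X_j$,

$$\sup_z|\mathbb P(W\pm R\le z)-\Phi(z)|\le6.1\sum_j\mathbb E|\xi_j|^3+\mathbb E|WR|+\sum_j\mathbb E|\xi_j(R-R^{(j)})|. \tag{A.10}$$

The first sum is at most $Cn^{-1/2}$. Write $\alpha_n=n^{-1/2}\sum_jv_j$ with $v_j=\mathbf 1_{[X_j,\infty)}-F$. Define $\alpha_n^{(j)}$, $R_i^{(j)}$ and $R^{(j)}$ by deleting the $j$th summand from $\alpha_n$ and from $R_3$.

On $[0,\infty)$ we have $|v_j|\le\mathbf 1_{[0,X_j)}+1-F$. Hence $\|v_j\|_{(0)}\le C(1+X_j)^{1/2}$ and $\|v_j\|_{(1)}\le C(1+X_j)^{3/2}$. For i.i.d. centred elements of a Hilbert space and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\|n^{-1/2}\sum v_j\|^p\le C_p\mathbb E\|v_1\|^p$. Thus

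$$\mathbb E|W|^3+\mathbb E\|\alpha_n\|_{(1)}^2+\mathbb E\|\alpha_n\|_{(0)}^6\le C,$$

and the same bounds hold for $\alpha_n^{(j)}$. Hölder's inequality with exponents $3,2,6$ yields $\mathbb E|W|R_1\le Cn^{-1/2}$. Moreover,

$$|R_1-R_1^{(j)}|\le\frac{\|v_j\|_{(1)}\|\alpha_n^{(j)}\|_{(0)}+\|v_j\|_{(0)}\|\alpha_n^{(j)}\|_{(1)}}n+\frac{\|v_j\|_{(1)}\|v_j\|_{(0)}}{n^{3/2}} .$$

By independence and $\mathbb EX^3<\infty$, it follows that $\sum_j\mathbb E|\xi_j(R_1-R_1^{(j)})|\le Cn^{-1/2}$.

If $h=0$, the other terms of $R$ vanish. Otherwise, by Cauchy–Schwarz, $R_2$ contributes at most $C(\mathbb Ed_t(X)^2)^{1/2}\le Ch$ to (A.10). Similarly, $R_3$ contributes at most

$$C\big(\sqrt n\,\mathbb Eg_t(X)+(\mathbb Eg_t(X)^2)^{1/2}\big)\le C\big(\sqrt nh^\gamma+h^{\gamma/2}\big),$$

by Lemma 2 and $g_t(X)\le g_t(0)\le C$. Finally, $h^2\le h^\gamma$ and $h\le h^{\gamma/2}\le n^{-1/2}+\sqrt nh^\gamma$. The theorem now follows from (A.9) and (A.10). □

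We turn to general initial surplus. In Lemmas 5 and 6 and in the proof of Proposition 3, $F$ and $G$ are any distributions on $[0,\infty)$. The process $U$ has claim distribution $F$, and $M^G$ is independent of $U$. For $q$ vanishing on $(-\infty,0)$, put

$$\mathcal L_Gq(u,t)=\mathbb E_u\int_0^{t\wedge\tau}q(U_r-M_{t-r}^G)\,dr .$$

**Lemma 5** $\varphi_G-\varphi_F=\lambda\,\mathcal L_G(G-F)$.

**Proof.** This is Duhamel's formula for the process killed at ruin. For bounded Borel $w$ on $[0,\infty)$, extended by zero, put

$$Q_tw(u)=e^{-\lambda t}w(u+ct),\qquad \Pi_Gw(u)=\lambda\int w(u-x)\,dG(x).$$

Let $P_t^Gw(u)=\mathbb E_u[w(U_t);\tau>t]$, computed with claim distribution $G$. Let $\star$ denote convolution in time. Conditioning on the first and on the last claim gives, respectively,

$$P^G=Q+Q\star\Pi_GP^G,\qquad P^F=Q+P^F\star\Pi_FQ .$$

Therefore

$$P^F\star\Pi_GP^G=(P^G-Q)+P^F\star\Pi_F(P^G-Q)=P^G-P^F+P^F\star\Pi_FP^G .$$

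Apply this to the constant function $1$, and note that $(\Pi_G-\Pi_F)\varphi_G(\cdot,s)(y)=\lambda\,\mathbb E(G-F)(y-M_s^G)$. ■

**Proof of Proposition 3.** When $\rho_F<1$, the potential measure of the process killed at ruin is known (Kyprianou (2014), Theorem 8.1 and Corollary 8.8). For integrable $q$,

$$\mathbb E_u\int_0^\tau q(U_r)\,dr=\frac1{c(1-\rho_F)}\int_0^\infty q(y)\big[\varphi_F(u,\infty)-\varphi_F(u-y,\infty)\big]dy .$$

Let $I_r=\inf_{s\ge r}U_s$. The bracket equals $\mathbb P_u(0\le I_0<y)$, so the last integral is $\mathbb E_u[\int_{I_0}^\infty q;\ \tau=\infty]$. Apply the Markov property at fixed times $r_1\le r_2$ and subtract. For every $v\ge0$ this gives

$$\mathbb E_u\int_{r_1\wedge\tau}^{r_2\wedge\tau}q(U_r-v)\,dr=\frac1{c(1-\rho_F)}\,\mathbb E_u\Big[\int_{I_{r_1}-v}^{I_{r_2}-v}q(y)\,dy;\ \tau=\infty\Big]. \tag{A.11}$$

The right side is at most $\|q\|_*/(c(1-\rho_F))$ in absolute value.

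The path of $M^G$ is a step function. Let $L$ be its total number of jumps. The ruin probability from zero surplus is $\rho_G$, so the strong Markov property gives $\mathbb P(L\ge j)=\rho_G^j$. Given $M^G$, the interval $[0,t]$ splits into at most $L+1$ intervals on which $r\mapsto M^G_{t-r}$ is constant. We apply (A.11) on each of them; the same bound for $|q|$ justifies the conditioning. Since $\mathbb E(L+1)=1/(1-\rho_G)$,

$$\|\mathcal L_Gq\|\le\frac{\|q\|_*}{c(1-\rho_F)(1-\rho_G)} . \tag{A.12}$$

Lemma 5 completes the proof. □

The primitives of functions in $C_c^1(0,\infty)$ are dense in $\mathcal C$, and $\|q\|_*\le2\|\int_0^\cdot q\|$. So by (A.12), the map $\int_0^\cdot q\mapsto\mathcal L_Gq$ extends to a bounded linear operator $\Lambda_G:\mathcal C\to\ell^\infty([0,\infty)^2)$.

**Lemma 6** *Let $\rho_F<1$ and $s_n\to0$. Let $G_n$ be distributions on $[0,\infty)$ with finite means such that $\Delta_n=s_n^{-1}\int_0^\cdot(G_n-F)\to\Delta$ in $\mathcal C$. Then $s_n^{-1}(\varphi_{G_n}-\varphi_F)\to\lambda\Lambda_F\Delta$ uniformly on $[0,\infty)^2$.*

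**Proof.** We have $\|G_n-F\|_*\to0$. Hence $\rho_{G_n}\to\rho_F$, the operators $\Lambda_{G_n}$ are uniformly bounded for large $n$, and $\|\varphi_{G_n}-\varphi_F\|\to0$ by Proposition 3. By Lemma 5 the difference quotient equals $\lambda\Lambda_{G_n}\Delta_n$. It therefore suffices to prove $\|\mathcal L_{G_n}q-\mathcal L_Fq\|\to0$ for each $q\in C_c^1(0,\infty)$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,y_0]$ and equal to 0 beyond $y_0+1$. Split the integrand of $\mathcal L_Gq$ using the weights $\chi(M^G_{t-r})$ and $1-\chi(M^G_{t-r})$.

For $G=F$ or $G=G_n$, (A.11) and Cauchy–Schwarz bound the part with $1-\chi$ by

$$C\,\mathbb E[L+1;\ M_\infty^G>y_0]\le C\big(1-\varphi_G(y_0,\infty)\big)^{1/2}.$$

For the part with $\chi$, put $w_y(v)=\chi(v)q(y-v)$. Then

$$\mathbb Ew_y(M_s^G)=-\int_0^\infty w_y'(v)\,\varphi_G(v,s)\,dv.$$

The values for $G_n$ and $F$ differ by at most $C_{y_0}\|\varphi_{G_n}-\varphi_F\|$, uniformly in $s$ and $y$. Both vanish for $y$ outside a fixed bounded interval. By (A.11), the expected time that $U$ spends in this interval before ruin is bounded in $u$. So the difference of the parts with $\chi$ tends to zero uniformly, and

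$$\limsup_n\|\mathcal L_{G_n}q-\mathcal L_Fq\|\le C\big(1-\varphi_F(y_0,\infty)\big)^{1/2}.$$

Here $C$ does not depend on $y_0$. Let $y_0\to\infty$. ■

**Proof of Theorem 3.** By the bounds on $k_h$ in the proof of Proposition 1, the bandwidth condition gives $\sqrt n\|k_h\|\to0$. Put $\Psi_n(y)=n^{-1}\sum_j\mathbb E_*(y-X_j-h\varepsilon)^+$. Since $D_n$ is Lipschitz with constant $\|\alpha_n\|$, we have, uniformly in $y\in\mathbb R$,

$$\sqrt n\big(\Psi_n(y)-\mathbb E(y-X)^+\big)=\mathbb E_*D_n(y-h\varepsilon)+\sqrt n\,k_h(y)=D_n(y)+o_P(1).$$

For $y\ge0$, the identity $(y-|z|)^+=(y-z)^+-2(-z)^++(-y-z)^+$ gives $\int_0^y\tilde F_n=\Psi_n(y)-2\Psi_n(0)+\Psi_n(-y)$. Hence

$$\Big\|\sqrt n\int_0^\cdot(\tilde F_n-F)-D_n\Big\|=o_P(1). \tag{A.13}$$

Also, the mean of $\tilde F_n$ is $\tilde\mu_n=\bar X_n+2\Psi_n(0)=\bar X_n+o_P(n^{-1/2})$.

*Sufficiency.* Identify a distribution $G$ with finite mean with the element $y\mapsto-\int(x\wedge y^+)dG(x)$ of $\mathcal C$. Lemma 6 says that $G\mapsto\varphi_G$ is Hadamard differentiable at $F$, with derivative $\lambda\Lambda_F$. Under (3.1), $D_n$ has a centred Gaussian limit in $\mathcal C$. By (A.13) and the delta method (van der Vaart and Wellner (1996), Theorem 3.9.4),

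$$\sqrt n(\tilde\varphi_n-\varphi)=\lambda\Lambda_FD_n+o_P(1),$$

and this converges to a tight centred Gaussian process. Now $\alpha_n(y)=-\int\mathbf 1_{[0,x)}(y)\,d\alpha_n(x)$ and $\ell_{u,t}(x)=-\lambda\mathcal L_F\mathbf 1_{[0,x)}(u,t)$. Fubini's theorem gives $\lambda\Lambda_FD_n(u,t)=\int\ell_{u,t}\,d\alpha_n$, which identifies the covariance.

*Necessity.* First let $\rho\le1$. Take $u=0$ and let $t\to\infty$, as in the proof of Theorem 1. Then $\sqrt n\big((1-\lambda\tilde\mu_n/c)^+-(1-\rho)\big)$ has a normal limit. We may replace $\tilde\mu_n$ by $\bar X_n$, and Lemma 4 gives (3.1).

Now let $\rho>1$. For every $G$, the strong law gives $M_t^G/t\to c(\rho_G-1)^+$. If $\tilde\mu_n\ne\mu$, the limits for $\tilde F_n$ and $F$ differ. Taking $u=vt$ with $v$ strictly between them and letting $t\to\infty$, we get $\|\tilde\varphi_n-\varphi\|=1$.

It remains to note that $\mathbb P(\tilde\mu_n=\mu)\to0$. This is trivial if $\mu=\infty$. Otherwise it follows from $\tilde\mu_n=\bar X_n+o_P(n^{-1/2})$, together with the central limit theorem if $\mathbb EX^2<\infty$, or (A.7) if $\mathbb EX^2=\infty$. So for $\rho>1$ the estimator is not even uniformly consistent. □

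**Proof of Corollary 2.** (1) The bootstrap is consistent in probability for Donsker classes, and Hadamard differentiable maps preserve this property (van der Vaart and Wellner (1996), Theorems 3.6.1 and 3.9.11). By Lemma 6, $\sqrt n(\varphi_{F_n^*}-\varphi_{F_n})$ therefore converges conditionally, in probability, to the limit in Theorem 3. That limit is not zero, since its value at $u=0$ tends as $t\to\infty$ to a variable with variance $\lambda^2\operatorname{Var}X/c^2$. The norm of a nonzero tight centred Gaussian element has a continuous distribution function (Tsirelson (1975)). The coverage statement follows.

(2) For $\lambda'\le2\lambda$, the model with intensity $\lambda'$ and claim distribution $G$ is also a model with intensity $2\lambda$. In that model a claim has distribution $G$ with probability $\lambda'/(2\lambda)$ and is zero otherwise. Represent both the true and the estimated model in this way, which is possible with probability tending to one and does not change $\mathcal L_F$. On $[0,\infty)$, $2\lambda$ times the difference of the two claim distribution functions is

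$$\hat\lambda_n(\tilde F_n-F)-(\hat\lambda_n-\lambda)(1-F).$$

Also $\mathcal L_F\big((1-F)\mathbf 1_{[0,\infty)}\big)(u,t)=-\mathbb E\ell_{u,t}(X)/\lambda$. By Lemma 6, (A.13) and the delta method, $\sqrt n$ times the estimation error equals

$$\int\ell_{u,t}\,d\alpha_n+\frac{\sqrt n(\hat\lambda_n-\lambda)}\lambda\,\mathbb E\ell_{u,t}(X)+o_P(1),$$

uniformly in $(u,t)$. The two leading terms are independent, which gives the stated covariance. □
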